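# Decentralized Abstractions With Memory For Coupled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much coarser a decentralized abstraction can be made when agents remember the cells that their neighbors have visited. The agents are single integrators in $\mathbb R^n$ with bounded couplings and free inputs of small magnitude $\varepsilon$. Each agent selects its transitions from its own current cell and the last $K$ cells of the other agents within $m$ hops. For couplings with $s$ bounded derivatives, we construct well posed abstractions with time step of order $\varepsilon^{1/p}$ and with order $\varepsilon^{-n(1+1/p)}$ cells per unit volume, where $p=\min\{mK,m+s\}$. Both orders are optimal in the worst case, among uniformly bounded cells of arbitrary shape. Thus memory multiplies the communication radius when the couplings are smooth, and is worth exactly one hop when they are merely Lipschitz. For analytic couplings, fixed $m$ and unrestricted memory, the optimal worst case time step has order $\ln\ln(1/\varepsilon)/\ln^2(1/\varepsilon)$.

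## 1. Introduction

The automatic synthesis of plans for a team of agents requires discrete models of their continuous dynamics. When the agents are coupled, it is desirable that each model refers only to a small part of the network. Boskos and Dimarogonas [1] introduced such decentralized abstractions for agents whose velocity is the sum of a coupling term and a bounded free input. The states of an agent's transition system are the cells of a decomposition of the workspace, and its actions are the cells of its neighbors. The discretization is well posed if, from every cell configuration, the agent can guarantee arrival at some prescribed cell after one time step. For inputs bounded by $\varepsilon$, the sufficient conditions in [1] require a time step of order $\varepsilon$ and cells of diameter of order $\varepsilon^2$.

The time step is short because a neighbor's cell does not reveal where that neighbor is heading. The remedy proposed in [2] is to communicate with all agents within $m$ hops, and local bounds on the dynamics are exploited in [3]. In all these models the previous cell configuration is discarded after each transition, although keeping it requires no further communication. This leads to the question studied here: *to what extent can memory replace communication in a well posed abstraction?*

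Memory is an established tool for abstracting a single plant. It underlies $l$-complete approximations [4], [5] and the memory-dependent Markov models of [6]. Lower bounds on the size of abstractions with a prescribed average accuracy have been derived from rate-distortion theory in [7]. These works do not treat transitions that must be enforced against an unobserved part of a network.

We answer the question for the workspace $\mathbb R^n$ and $\varepsilon\to0$. Each agent knows its own current cell and the last $K$ cells of the other agents within $m$ hops. The optimal worst case orders are as follows, where $\Lambda=\ln(1/\varepsilon)$.

| Couplings | Memory | Time step | Cells per unit volume |
|---|---|---|---|
| $s$ bounded derivatives | $K$ | $\varepsilon^{1/p}$, $\ p=\min\{mK,m+s\}$ | $\varepsilon^{-n(1+1/p)}$ |
| bounded and analytic in a strip | unrestricted | $\ln\Lambda/\Lambda^2$ | $\big(\Lambda^2/(\varepsilon\ln\Lambda)\big)^n$ |

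The constructions apply to every network, with constants that depend on its maximum degree but not on the number of agents. Under the Lipschitz hypotheses of [1], and with the same communication, one stored configuration reduces the number of cells from order $\varepsilon^{-2n}$ to order $\varepsilon^{-3n/2}$. For smooth couplings, finite memory brings the exponent arbitrarily close to $n$. Each lower bound holds for one fixed chain of $m+2$ agents, for all time steps and for cells of any shape. If agents also remember their own past cells, the bounds on the time step remain optimal, and so do the bounds on the number of cells for shape-regular decompositions.

Several ingredients come from earlier work. The control law is a variant of those in [1], [3]. For $K=1$, our prediction estimate has the same order as [2, Proposition 3.10], and we claim no novelty for sufficiency in that case. The product $mK$ arises from Hermite interpolation, as in multiderivative multistep methods [8]. The analytic case is related to the approximation and extrapolation of analytic functions from equispaced samples [9], [10]. There we combine the Coppersmith–Rivlin inequality [11] with Chebyshev's growth bound, as was done for another purpose in [12].

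Section 2 fixes the notation and Section 3 formulates the problem. Abstractions with memory are defined in Section 4, where well posedness is reduced to a prediction estimate. This estimate is proved in Section 5 and yields the sufficient conditions of Section 6. Section 7 gives the example that shows their optimality. We conclude in Section 8, and two technical proofs are deferred to the Appendix.

## 2. Preliminaries and Notation

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and the $\ell^1$ norm, $e_1$ for the first basis vector of $\mathbb R^n$, and $x^1$ for the first coordinate of $x$. The closed ball with center $x$ and radius $R$ is $B(x;R)$, and $B(R):=B(0;R)$. Sums of sets are Minkowski sums.

The network has $N$ agents. Agent $i$ has a set $\mathcal N_i$ of at most $N_{\max}$ neighbors. Its $m$-neighbor set is defined by $\bar{\mathcal N}_i^0:=\{i\}$ and $\bar{\mathcal N}_i^{m+1}:=\bar{\mathcal N}_i^m\cup\bigcup_{j\in\bar{\mathcal N}_i^m}\mathcal N_j$.

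We use two known facts about a real polynomial $P$ of degree at most $q$.

**Fact I** ([11]; see also the appendix of [12]). There are absolute constants $A_1,A_2$ such that, if $q\le\bar K$ and $|P|\le1$ at $0,1,\dots,\bar K$, then $|P|\le A_1e^{A_2q^2/\bar K}$ on $[0,\bar K]$.

**Fact II** (Chebyshev). If $|P|\le1$ on $[-1,1]$, then $|P(1+x)|\le\cosh(q\,\mathrm{arcosh}(1+x))\le e^{q\sqrt{2x}}$ for $x\ge0$.

## 3. Problem Formulation

As in [1], the agents obey

$$\dot x_i=f_i(x)+v_i,\qquad x_i\in\mathbb R^n,\qquad |v_i(t)|\le\varepsilon\le1,\tag{3.1}$$

where $f_i$ depends only on the states $x_j$ with $j\in\bar{\mathcal N}_i^1$. We consider two types of regularity.

- The system is of **class $s$**, for an integer $s\ge1$, if each $f_i$ and its partial derivatives of order at most $s-1$ are bounded by $M$ and Lipschitz with constant $M$. Class $1$ is the setting of [1].
- The system is **analytic** if each $f_i$ extends holomorphically, with $|f_i|\le M$, to the set where all coordinates have imaginary part in $(-\rho,\rho)$. Such a system is of class $s$ for every $s$, with a suitable bound.

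In both cases there is a constant $L$, independent of $N$, such that

$$|f_i(x)-f_i(y)|\le L\max\{|x_j-y_j|:j\in\bar{\mathcal N}_i^1\}.\tag{3.2}$$

A solution of (3.1) with piecewise continuous inputs is called an **admissible trajectory**. It is **unforced** if all inputs vanish. Given an admissible $x$, let $\bar x$ be the unforced trajectory with $\bar x(0)=x(0)$. The Gronwall Lemma gives, for times of either sign,

$$\max_j|x_j(t)-\bar x_j(t)|\le\varepsilon|t|e^{L|t|}.\tag{3.3}$$

**Definition 3.1.** A **cell decomposition** $\mathcal S=\{S_l\}_{l\in\mathcal I}$ is a countable cover of $\mathbb R^n$ by nonempty sets with pairwise disjoint interiors and $d_{\max}:=\sup_l\operatorname{diam}(S_l)<\infty$. Its **density** is

$$\operatorname{dens}(\mathcal S):=\liminf_{R\to\infty}\frac{\#\{l:S_l\subset B(R)\}}{\operatorname{Vol}(B(R))}.$$

It is **$\kappa$-regular**, for $\kappa>0$, if each cell contains a ball of diameter $\kappa d_{\max}$. ◁

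We do not require cells to be connected, which strengthens the lower bounds. A cubic grid has density $(\sqrt n/d_{\max})^n$ and is $1/\sqrt n$-regular.

A space-time discretization consists of a cell decomposition and a time step $h>0$. The quantities $\varepsilon$ and $h$ are denoted by $v_{\max}$ and $\delta t$ in [1]. Our goal is to find the largest time step and the smallest density for which every agent can always enforce a transition, given its radius $m\ge1$ and its memory $K\ge1$.

## 4. Abstractions with Memory

We take the current time to be $0$, and set $t_a:=-ah$ for $a=0,1,\dots$ and $J:=[t_{K-1},h]$.

**Definition 4.1.** A **record** $\mathbf r$ of agent $i$ consists of a cell index $l_i$ and of indices $l_j^a$ for $j\in\bar{\mathcal N}_i^m\setminus\{i\}$ and $0\le a<K$. An admissible trajectory on $J$ **matches** $\mathbf r$ if $x_i(0)\in S_{l_i}$ and $x_j(t_a)\in S_{l_j^a}$ for all these $j$ and $a$. The record is **realizable** if some admissible trajectory matches it. An **extended record** also prescribes cells for $x_i(t_1),\dots,x_i(t_{K-1})$. ◁

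**Definition 4.2.** Let $\mathbf r$ be a realizable record of agent $i$. The transition $l_i\xrightarrow{\mathbf r}l'$ is **well posed** if there is a feedback law $k_i(t,x;x_i(0))$ with the following properties.

**(P)** It is Lipschitz in $(t,x)$, involves only the states of $i$ and its neighbors, and satisfies $|k_i|\le\varepsilon$.

**(C)** Every admissible trajectory which matches $\mathbf r$ and has $v_i=k_i$ on $[0,h]$ satisfies $x_i(h)\in S_{l'}$.

The set of such $l'$ is denoted by $\mathrm{Post}_i(\mathbf r)$. The discretization is **$(m,K)$-well posed** if $\mathrm{Post}_i(\mathbf r)\ne\emptyset$ for all agents and all realizable records. ◁

For $m=K=1$ this is the notion of [1], except that the other agents may use any admissible input and the bound on $k_i$ is imposed globally. Well posedness for extended records is defined in the same way. It is a weaker requirement, since the additional entries can be ignored.

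The **product transition system** has as its states the **histories**, namely the lists of cells of all agents at $t_{K-1},\dots,t_0$ which are matched by some admissible trajectory. A history determines a record $\mathbf r_i$ for each agent. A transition appends a configuration from $\prod_i\mathrm{Post}_i(\mathbf r_i)$ and deletes the oldest configuration.

**Proposition 4.3.** *If the discretization is $(m,K)$-well posed, then every history has a successor. An admissible trajectory on $[t_{K-1},0]$ which matches a history can be continued, by decentralized feedback, so as to follow any path originating from that history.*

*Proof.* Pick $l_i'\in\mathrm{Post}_i(\mathbf r_i)$ for each agent and apply all the corresponding laws on $[0,h]$. By (P), the closed loop has a unique solution, which is admissible. By (C), $x_i(h)\in S_{l_i'}$ for all $i$. The shifted trajectory $x(\cdot+h)$ matches the new list of cells, which is therefore a history. The result follows by induction. ∎

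The first history is obtained by observing the system for $K-1$ steps under any admissible inputs.

We next define the **prediction error** $\mathcal E$. It is the supremum of $|x_j(t)-y_j(t)|$ over all agents $i$, all $j\in\bar{\mathcal N}_i^1$, all $t\in[0,h]$, and all admissible $x,y$ that match a common record of $i$. As in [1], a parameter $\lambda\in(0,1)$ specifies the part of the input reserved for planning.

**Proposition 4.4.** *Assume that*

$$d_{\max}\le\tfrac12(1-\lambda)\varepsilon h,\qquad L\mathcal E\le\tfrac12(1-\lambda)\varepsilon.\tag{4.1}$$

*Let $\mathbf r$ be a realizable record of agent $i$, and let $\chi$ be a matching trajectory which is unforced on $[0,h]$. Then*

$$\mathrm{Post}_i(\mathbf r)\supset\{l:S_l\cap B(\chi_i(h);\lambda\varepsilon h)\ne\emptyset\}.\tag{4.2}$$

*In particular, the discretization is $(m,K)$-well posed.*

*Proof.* Such a $\chi$ exists, because a record does not constrain positive times. For $|w|\le\lambda\varepsilon$, let $k_i$ be the projection onto $B(\varepsilon)$ of

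$$f_i(\chi(t))-f_i(x)+\frac{\chi_i(0)-x_i(0)}h+w.\tag{4.3}$$

This law satisfies (P). Along any admissible trajectory that matches $\mathbf r$, the norm of (4.3) is at most $L\mathcal E+d_{\max}/h+\lambda\varepsilon\le\varepsilon$, so the projection is inactive. Hence $v_i=k_i$ gives $\dot x_i=\dot\chi_i+(\chi_i(0)-x_i(0))/h+w$, and $x_i(h)=\chi_i(h)+hw$. ∎

## 5. Prediction Properties of the Records

In this section and the next, $C$ and the constants in $O(\cdot)$ are independent of $\varepsilon$, $h$, $N$ and the trajectories. For systems of class $s$ they may depend on $m$ and $K$.

The following lemma is the source of the exponent $p$. Each hop towards agent $i$ raises the multiplicity of all $K$ sampling instants as approximate zeros of the difference of two trajectories.

**Lemma 5.1.** *Consider a system of class $s$, and let $h\le1$ and $p=\min\{mK,m+s\}$. Let $z=x-y$ be the difference of two unforced trajectories, with $|z_j(t_a)|\le\eta$ for all $j\in\bar{\mathcal N}_i^m$ and $0\le a<K$. Then*

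$$|z_j(t)|\le C(\eta+h^p),\qquad t\in J,\ j\in\bar{\mathcal N}_i^1,$$

*with $C$ independent of $\eta$.*

*Proof.* Put $\sigma:=p-m=\min\{m(K-1),s\}$, and note that $\sigma\ge1$ implies $K\ge2$. Let $\omega(t):=\prod_{a=0}^{K-1}(t-t_a)$, so that $\omega=O(h^K)$ on $J$. We call a vector or matrix polynomial *tame* if its degree and coefficients are $O(1)$.

We prove by induction on $r=0,\dots,m-1$ that, for each $j\in\bar{\mathcal N}_i^{m-r}$, there are tame polynomials $U_j,P_j$, depending on $r$, such that on $J$

$$\dot z_j=\omega^rU_j+O(\eta+h^{\sigma+r}),\tag{5.1}$$

$$z_j=\omega^{r+1}P_j+O(\eta+h^{\sigma+r+1}).\tag{5.2}$$

**STEP 1: (5.1) holds for $r=0$.** By the chain rule, the derivatives of orders $1,\dots,s+1$ of each component of an unforced trajectory are $O(1)$, the last one almost everywhere. Since $\sigma\le s$, we may take for $U_j$ the Taylor polynomial of $\dot z_j$ at $0$ of degree $\sigma-1$, with $U_j=0$ if $\sigma=0$.

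**STEP 2: (5.1) implies (5.2) for the same $r$.** Let $Q(t):=\int_0^t\omega^rU_j$ and $\delta:=\eta+h^{\sigma+r+1}$. Integration of (5.1) and $|z_j(0)|\le\eta$ give $z_j=Q+O(\delta)$ on $J$. Thus $Q(t_a)=O(\delta)$ for $0\le a<K$. Moreover, the derivatives of $Q$ of orders $1,\dots,r$ vanish at these points.

Divide $Q=\omega^{r+1}P_j+H$, with $\deg H<(r+1)K$. The quotient is tame, because $Q$ is tame and $\omega^{r+1}$ is monic and tame. The polynomial $\tau\mapsto H(h\tau)$ has values $O(\delta)$ and vanishing derivatives of orders $1,\dots,r$ at the fixed nodes $0,-1,\dots,-(K-1)$. By Hermite interpolation it is $O(\delta)$ on $[-(K-1),1]$. This proves (5.2).

**STEP 3: for $r\ge1$, (5.2) at level $r-1$ implies (5.1) at level $r$.** Let $j\in\bar{\mathcal N}_i^{m-r}$. Every $\nu\in\bar{\mathcal N}_j^1$ belongs to $\bar{\mathcal N}_i^{m-r+1}$, and hence

$$z_\nu=\omega^rP_\nu+O(\eta+h^{\sigma+r}).$$

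If $\sigma\le1$, then $rK\ge\sigma+r$, and (3.2) gives (5.1) with $U_j=0$.

If $\sigma\ge2$, then $s\ge2$ and

$$\dot z_j=\sum_{\nu\in\bar{\mathcal N}_j^1}A_\nu z_\nu,\qquad A_\nu(t):=\int_0^1\partial_{x_\nu}f_j\big(y(t)+\theta z(t)\big)\,d\theta.$$

The derivatives of $A_\nu$ of orders $0,\dots,s-1$ are $O(1)$. Therefore $A_\nu=\hat A_\nu+O(h^{\sigma-1})$ on $J$, with $\hat A_\nu$ tame. It follows that

$$\dot z_j=\omega^r\sum_\nu\hat A_\nu P_\nu+O(h^{\sigma-1+rK})+O(\eta+h^{\sigma+r}).$$

Since $K\ge2$, we have $rK\ge r+1$, and (5.1) follows.

Finally, (5.2) with $r=m-1$ gives $z_j=O(h^{mK}+\eta+h^p)$ for $j\in\bar{\mathcal N}_i^1$, and $mK\ge p$. ∎

A record does not contain the past cells of agent $i$ itself. The next proof shows that they are not needed.

**Proposition 5.2.** *For a system of class $s$ there is $h_0>0$ such that $h\le h_0$ and $d_{\max}\le\varepsilon h$ imply $\mathcal E\le C(\varepsilon h+h^p)$.*

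*Proof.* Let $x,y$ match a common record of $i$, and put $z:=\bar x-\bar y$ and $\mu:=\max_J|z_i|$. By (3.3), Lemma 5.1 applies with $\eta=C\varepsilon h+\mu$. Hence

$$|z_j|\le C(\varepsilon h+\mu+h^p)\quad\text{on }J,\qquad j\in\bar{\mathcal N}_i^1.\tag{5.3}$$

Integrating $\dot z_i$ from $0$ and using (3.2), we get $\mu\le d_{\max}+Ch(\varepsilon h+\mu+h^p)$. For small $h_0$ this gives $\mu\le C(\varepsilon h+h^p)$. The result follows from (5.3) and (3.3). ∎

When the memory grows as $\varepsilon\to0$, the amplification of the neighbors' inputs by extrapolation must be estimated explicitly.

**Proposition 5.3.** *Consider an analytic system, and let $m=1$, $T:=\rho/(5M)$ and $\Lambda:=\ln(1/\varepsilon)\ge1$. There are constants $C,C_1$, independent of $K$, such that $h\le T/(6\Lambda)$, $Lh\le\frac12$, $K\ge T/h$ and $d_{\max}\le\varepsilon h$ imply*

$$\mathcal E\le C\varepsilon h\,e^{C_1h\Lambda^2}.$$

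*Proof.* By Picard iteration, every unforced trajectory extends holomorphically to the disc $|t|<\rho/M$, where $|\bar x_j(t)-\bar x_j(0)|\le M|t|$.

Let $x,y$ match a common record of $i$, let $z:=\bar x-\bar y$ and let $j\in\mathcal N_i$. Denote by $u(t)$ any coordinate of $(z_j(t)-z_j(0))/t$. Then $u$ is holomorphic and bounded by $2M$ for $|t|\le4T$. Its Taylor polynomial $P$ of degree $q:=\lceil\Lambda\rceil$ therefore satisfies

$$|u(t)-P(t)|\le M4^{-q}\le M\varepsilon,\qquad|t|\le T.\tag{5.4}$$

Put $\bar K:=\lfloor T/h\rfloor-2$, so that $\bar K\ge T/(2h)\ge q$. For $1\le a\le\bar K+1$, the record and (3.3) give

$$|u(t_a)|\le\frac{2d_{\max}+2\varepsilon ah\,e^{LT}}{ah}\le C\varepsilon.$$

By (5.4) and Fact I, $|P|\le C\varepsilon e^{A_2q^2/\bar K}$ on $[t_{\bar K+1},t_1]$. This interval has length $\bar Kh$, and each point of $[0,h]$ lies within $2h$ of it. By Fact II, the bound extends to $[0,h]$ at the cost of the factor $e^{q\sqrt{8/\bar K}}\le e^{2+q^2/\bar K}$.

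Since $q^2/\bar K\le8h\Lambda^2/T$, a second use of (5.4) gives

$$|z_j|\le d_{\max}+C\varepsilon h\,e^{C_1h\Lambda^2}\quad\text{on }[0,h],\qquad j\in\mathcal N_i.$$

As $Lh\le\frac12$, integration of $\dot z_i$ gives a bound of the same form for $z_i$. We conclude by (3.3). ∎

## 6. Well Posed Space-Time Discretizations with Memory

We can now state the sufficient conditions.

**Theorem 6.1.** *Let $\lambda\in(0,1)$, and consider a discretization with $d_{\max}\le\frac12(1-\lambda)\varepsilon h$.*

**(i)** *Suppose that the system is of class $s$, and let $p=\min\{mK,m+s\}$. There is $c>0$, depending only on $n,m,K,s,\lambda,M,N_{\max}$, such that the discretization is $(m,K)$-well posed whenever*

$$h\le c\,\varepsilon^{1/p}.$$

**(ii)** *Suppose that the system is analytic. There are $c,T,\varepsilon_0>0$, depending only on $n,\lambda,M,\rho,N_{\max}$, such that the discretization is $(1,K)$-well posed whenever*

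$$\varepsilon\le\varepsilon_0,\qquad h\le c\,\frac{\ln\Lambda}{\Lambda^2},\qquad K\ge\frac Th.$$

*In both cases (4.2) holds. Cubic grids with the largest permitted $h$ and $d_{\max}$ have density $O(\varepsilon^{-n(1+1/p)})$ and $O\big((\Lambda^2/(\varepsilon\ln\Lambda))^n\big)$, respectively.*

*Proof.* It suffices to verify the second condition in (4.1). In case (i), Proposition 5.2 gives $\mathcal E\le C(c+c^p)\varepsilon$, so any small $c$ will do. In case (ii), take $c=1/C_1$. For small $\varepsilon$, Proposition 5.3 applies and gives $\mathcal E\le C\varepsilon\ln\Lambda/\Lambda$, where $\ln\Lambda/\Lambda\to0$ as $\varepsilon\to0$. ∎

A state of the product system stores $K$ configurations, so one might expect the saving in cells to be lost there. For fixed $K$ this does not happen.

**Corollary 6.2.** *In Theorem 6.1(i), take the cubic grid with the largest permitted $h$ and $d_{\max}$. The number of histories whose current cells all meet $B(1)$ is at most $\big(C\varepsilon^{-n(1+1/p)}\big)^N$.*

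*Proof.* At most $C\varepsilon^{-n(1+1/p)}$ cells meet $B(1)$. By the Gronwall Lemma, two admissible trajectories with the same current cells differ on $[t_{K-1},0]$ by at most $(d_{\max}+2\varepsilon Kh)e^{LKh}\le Cd_{\max}$ in each component. Once the current cells are fixed, each of the $N(K-1)$ past cells has therefore $O(1)$ possible values. ∎

The corresponding bound for the discretizations of [1] is $(C\varepsilon^{-2n})^N$.

## 7. Example and Optimality of the Bounds

We now construct systems for which the orders in Theorem 6.1 cannot be improved. Let $X$ be one of two spaces. The first is $X_s:=W^{s,\infty}(\mathbb R)$, with norm $\max_{\nu\le s}\|\gamma^{(\nu)}\|_\infty$. The second is the space $X_{\rm an}$ of bounded holomorphic functions on $|\operatorname{Im}t|<\frac12$ which are real on $\mathbb R$, with the supremum norm. Unless stated otherwise, constants in this section depend only on $n$, $m$ and $X$. In particular, they do not depend on $K$.

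The first lemma is a bounded variant of Birkhoff's universal function [13].

**Lemma 7.1.** *There is $g\in X$ with the following property. For each $\gamma\in X$ with $\|\gamma\|\le1$, each compact interval $I$ and each $\eta>0$, there is $y_0\in\mathbb R$ with $|g(y_0+t)-\gamma(t)|\le\eta$ on $I$.*

*Proof.* See the Appendix. ∎

Consider the chain of agents $0,\dots,m+1$ with dynamics

$$\begin{aligned}\dot x_j&=\sin x_{j+1}+v_j,\qquad0\le j<m,\\ \dot x_m&=g(x_{m+1}^1)\,e_1+v_m,\\ \dot x_{m+1}&=e_1+v_{m+1},\end{aligned}\tag{7.1}$$

where the sine acts on each coordinate. The system is of class $s$ if $X=X_s$, and analytic if $X=X_{\rm an}$. Agent $0$ influences no other agent, and its records involve all agents except $m+1$. We call $\sin x_1$ its **drift**.

Let $\Sigma:=\{t\in\mathbb C:|\operatorname{Im}t|<\pi/4\}$. On $\Sigma$ we have $|\tanh|\le1$ and $|\tanh'|\le2$. We say that $\phi$ *vanishes to order $m$* at a point if $\phi,\dots,\phi^{(m-1)}$ vanish there.

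**Lemma 7.2.** *There is $c_0>0$ with the following property. Suppose that either*

*(a) $\phi$ is holomorphic on $\Sigma$, real on $\mathbb R$ and bounded by $c_0$, or*

*(b) $X=X_s$ and $\phi(t)=\theta\tanh^{m+s}(\max\{t,0\})$ with $|\theta|\le c_0$.*

*Then agents $1,\dots,m+1$ have an admissible trajectory on $J$ with drift $\phi e_1$, along which $x_1=\dots=x_m=0$ whenever $\phi$ vanishes to order $m$.*

*If, in addition, $\phi$ vanishes to order $m$ at $t_*$ and $|\phi^{(\nu)}(t)|\le c_0\varepsilon$ for $t\le t_*$ and $0\le\nu\le m$, then the same holds after $\phi$ is replaced by zero on $(-\infty,t_*]$.*

*Proof.* Define $\xi_1:=\arcsin\phi$, $\xi_{j+1}:=\arcsin\dot\xi_j$ for $1\le j<m$, and $\gamma:=\dot\xi_m$. By induction,

$$\xi_j=\Xi_j(\phi,\dots,\phi^{(j-1)}),\qquad\gamma=\Gamma(\phi,\dots,\phi^{(m)}),$$

where $\Xi_j$ and $\Gamma$ are fixed functions which are holomorphic near the origin and vanish there. For small $c_0$, Cauchy's estimates and the chain rule show that these expressions are well defined and that $\|\gamma\|_X\le1$.

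Choose $y_0$ by Lemma 7.1 with $I=J$ and $\eta=\varepsilon/2$. Then $x_j=\xi_je_1$ for $1\le j\le m$ and $x_{m+1}=(y_0+t)e_1$ is the required trajectory. Its only nonzero input is $v_m=(\gamma(t)-g(y_0+t))e_1$.

Under the additional hypothesis, $|\gamma|\le\varepsilon/2$ on $(-\infty,t_*]$ if $c_0$ is small. For $t<t_*$ we can therefore keep agents $1,\dots,m$ at the origin with the admissible input $v_m=-g(y_0+t)e_1$. The two pieces join continuously, since all $\xi_j(t_*)=0$. ∎

We call a function $\phi$ **hidden** if, for every $\theta\in[-1,1]$, agents $1,\dots,m+1$ have an admissible trajectory on $J$ with drift $\theta\phi e_1$ and with $x_j(t_a)=0$ for $1\le j\le m$ and $0\le a<K$. We also write

$$I_a:=\int_0^h\phi(t-ah)\,dt$$

for the displacement caused by $\phi$ during the step which starts at $t_a$.

**Proposition 7.3.** *Suppose that a discretization of (7.1) is $(m,K)$-well posed for extended records. If $\phi$ is hidden and $|I_a|<I_0$ for $1\le a<K$, then $I_0\le\varepsilon h$.*

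*Proof.* Suppose that $I_0>\varepsilon h$. Then there is $\theta\in(0,1]$ with $\theta|I_a|\le\varepsilon h<\theta I_0$ for $1\le a<K$. Given a cell $S$, consider the extended record which places agent $0$ in $S$, and agents $1,\dots,m$ in a fixed cell containing the origin, at all $K$ instants.

Pick $z\in S$ and either of the drifts $\pm\theta\phi e_1$. With the admissible input $v_0=\mp\theta I_ae_1/h$ on $[t_a,t_{a-1})$ for $1\le a<K$, agent $0$ can be at $z$ at every sampling instant. All these trajectories match the record.

Let $S'$ be a well posed successor for the record. Since $|v_0|\le\varepsilon$ on $[0,h]$, the cell $S'$ meets both balls $B(z\pm\theta I_0e_1;\varepsilon h)$, for every $z\in S$. The width of $S'$ in the direction $e_1$ thus exceeds that of $S$ by at least $2(\theta I_0-\varepsilon h)$. This positive amount does not depend on $S$, so iteration contradicts $d_{\max}<\infty$. ∎

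A bound on the time step does not by itself bound the number of cells, which might be large and interlaced. The next result shows that no shape of cells avoids the cost of a short step.

**Proposition 7.4.** *Consider a discretization of (7.1), with $\varepsilon\le\min\{1/(n+1),c_0/2\}$.*

**(i)** *If it is $(m,K)$-well posed, then $\operatorname{dens}(\mathcal S)\ge1/\operatorname{Vol}\big(B((n+1)\varepsilon h)\big)$.*

**(ii)** *If it is $\kappa$-regular and $(m,K)$-well posed for extended records, then $\operatorname{dens}(\mathcal S)\ge1/\operatorname{Vol}\big(B(3q\varepsilon h)\big)$, where $q=\lceil(4/\kappa)^n\rceil$.*

*Proof.* **Proof of (i).** Let $|u|\le(n+1)\varepsilon h$. By Lemma 7.1 with $\gamma=0$, the term $g$ can be cancelled by $v_m$ throughout $J$. Hence there is an admissible trajectory with $x_1\equiv\arcsin(u/h)$ and $x_j\equiv0$ for $2\le j\le m$. Its drift is $u/h$. Fix cells containing these positions, and any cell $S$ for agent $0$. Every point of $S$ is compatible with the resulting record, so there is a cell $S'$ with

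$$S+u\subset S'+B(\varepsilon h).\tag{7.2}$$

Let $o(S)$ be the center of the smallest closed coordinate box containing $S$. Let $b_1(S),\dots,b_n(S)$ be the half-widths of this box and $b(S)$ their sum. Projecting (7.2) on the $\nu$-th axis gives

$$|o_\nu(S')-o_\nu(S)-u_\nu|\le b_\nu(S')-b_\nu(S)+\varepsilon h,$$

and hence

$$|o(S')-o(S)-u|_1\le b(S')-b(S)+n\varepsilon h.\tag{7.3}$$

Fix $z\in\mathbb R^n$ and define $\Phi(S):=b(S)-|o(S)-z|_1$, so that $\Phi\le nd_{\max}/2$. Suppose that $|o(S)-z|_1>(n+1)\varepsilon h$ for every cell. Given $S$, choose $u$ as the positive multiple of $z-o(S)$ with $|u|_1=(n+1)\varepsilon h$. Then (7.3) yields

$$\Phi(S')\ge b(S)-n\varepsilon h-|o(S)+u-z|_1=\Phi(S)+\varepsilon h.$$

Iteration contradicts the upper bound on $\Phi$. Therefore the balls $B(o(S);(n+1)\varepsilon h)$ cover $\mathbb R^n$. Since each cell lies within distance $\sqrt n\,d_{\max}$ of its center, the claim follows by comparing volumes.

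**Proof of (ii).** Use Lemma 7.2 to fix a trajectory of agents $1,\dots,m+1$ with $\phi(t)=\varepsilon(1+\tanh t)$, and fix cells containing their sampled positions. Here $0\le I_a\le\varepsilon h<I_0\le2\varepsilon h$ for $a\ge1$. As in Proposition 7.3, agent $0$ can be at any given point of a cell $S$ at all $K$ instants. Thus there is a cell $S'$ with

$$S+I_0e_1\subset S'+B(\varepsilon h).$$

It follows that $\sup_{x\in S'}x^1>\sup_{x\in S}x^1$ and $S\subset S'+B(3\varepsilon h)$. After $q$ iterations we obtain $q+1$ distinct cells inside a ball of radius $3q\varepsilon h+d_{\max}$. Their inscribed balls have disjoint interiors, so

$$(q+1)(\kappa d_{\max}/2)^n\le(3q\varepsilon h+d_{\max})^n.$$

This gives $d_{\max}\le3q\varepsilon h$, which implies the claim. ∎

It remains to exhibit hidden functions with large $I_0$. For $\ell\ge1$ define

$$\Pi_\ell(t):=\prod_{\nu=0}^{\ell-1}\tanh(t+\nu h).$$

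This function is bounded by $1$ on $\Sigma$ and vanishes at $t_0,\dots,t_{\ell-1}$. It also satisfies

$$|\Pi_\ell(t-ah)|<\Pi_\ell(t),\qquad0<t<h,\ 1\le a<\ell.\tag{7.4}$$

Indeed, after common factors are cancelled, the left side consists of the factors $\tanh(\nu h-t)$, $\nu=1,\dots,a$. The right side consists of the larger factors $\tanh(t+(\ell-1-a+\nu)h)$.

In the analytic case we need a finer construction, in which the remote past is concealed by the free input of agent $m$.

**Lemma 7.5.** *There are $h_0,C>0$ such that, for $h\le h_0$ and $\ell:=\lceil\ln(1/h)\rceil$, there is a function $\phi$, holomorphic on $\Sigma$ and real on $\mathbb R$, with the following properties.*

**(i)** *$|\phi|\le4\varepsilon e^{C\sqrt{\ell/h}}$ on $\Sigma$.*

**(ii)** *$\phi$ vanishes to order $m$ at $t_0,\dots,t_{\ell-1}$, and $|\phi^{(\nu)}(t)|\le c_0\varepsilon$ for $t\le t_{\ell-1}$ and $0\le\nu\le m$.*

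**(iii)** *$I_0\ge2\varepsilon h$, and $|I_a|<I_0$ for $1\le a<\ell$.*

*Proof.* See the Appendix. ∎

We can now prove the converse of Theorem 6.1.

**Theorem 7.6.** *There are $C,\varepsilon_0>0$, depending only on $n$, $m$ and $X$, such that the following holds for all $\varepsilon\le\varepsilon_0$, all $K\ge1$ and every $(m,K)$-well posed discretization of (7.1).*

**(i)** *If $X=X_s$ and $p=\min\{mK,m+s\}$, then*

$$h\le C\varepsilon^{1/p},\qquad\operatorname{dens}(\mathcal S)\ge C^{-1}\varepsilon^{-n(1+1/p)}.$$

**(ii)** *If $X=X_{\rm an}$, then*

$$h\le C\,\frac{\ln\Lambda}{\Lambda^2},\qquad\operatorname{dens}(\mathcal S)\ge C^{-1}\Big(\frac{\Lambda^2}{\varepsilon\ln\Lambda}\Big)^n.$$

*If the discretization is only well posed for extended records, the bounds on $h$ still hold. The density bounds then hold for $\kappa$-regular decompositions, with $C$ depending also on $\kappa$.*

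*Proof.* By Proposition 7.4, it suffices to prove the bounds on $h$ for extended records. For either choice of $X$, the function $c_0\Pi_K^m$ is hidden by Lemma 7.2. By (7.4), it satisfies the hypothesis of Proposition 7.3. Restricting the integral $I_0$ to $[h/2,h]$, we obtain

$$\frac{c_0}2\prod_{\nu=0}^{K-1}\tanh^m\big((\nu+\tfrac12)h\big)\le\varepsilon.\tag{7.5}$$

**Proof of (i).** From (7.5) we get $\tanh^{mK}(h/2)\le2\varepsilon/c_0$. The function $c_0\tanh^{m+s}(\max\{t,0\})$ is also hidden, and has $I_a=0$ for $a\ge1$. Hence Proposition 7.3 gives $\tanh^{m+s}(h/2)\le2\varepsilon/c_0$. Together these show that $\tanh(h/2)\le(2\varepsilon/c_0)^{1/p}$. Since $p\le m+s$, the right side is at most $\frac12$ for small $\varepsilon_0$, uniformly in $K$. The bound on $h$ follows.

**Proof of (ii).** Let $h_0$ be as in Lemma 7.5. If $h>h_0$, the left side of (7.5) is at least

$$\frac{c_0}2\prod_{\nu=0}^\infty\tanh^m\big((\nu+\tfrac12)h_0\big)>0,$$

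which is impossible for small $\varepsilon_0$. Thus $h\le h_0$, and we may take $\phi$ from Lemma 7.5.

Suppose that $4\varepsilon e^{C\sqrt{\ell/h}}\le c_0$. Replace $\phi$ by zero on $(-\infty,t_{\ell-1}]$. By the second part of Lemma 7.2, the resulting function is hidden, whatever the value of $K$. It has $I_0\ge2\varepsilon h$ and $|I_a|<I_0$ for all $a\ge1$, which contradicts Proposition 7.3.

Hence $C\sqrt{\ell/h}>\Lambda+\ln(c_0/4)$. For small $\varepsilon_0$ this gives $h\le C'\ell/\Lambda^2$. Finally, either $h<\Lambda^{-2}$ or $\ell\le2\ln\Lambda+1$, and the bound on $h$ follows in both cases. ∎

**Remark 7.7.** **(i)** Inequality (7.5) also holds for the analytic chain. Together with Proposition 7.4 and Theorem 6.1(i) for large $s$, it shows that the optimal worst case exponent for analytic systems with fixed $K$ is $p=mK$.

**(ii)** With radius $m+1$, each agent of (7.1) observes all agents that influence it. The Gronwall Lemma then gives $\mathcal E\le(d_{\max}+2\varepsilon h)e^{Lh}$. By Proposition 4.4, a time step independent of $\varepsilon$ is possible without memory. Theorem 7.6 shows that no amount of memory fully replaces this last hop. ◁

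## 8. Conclusions

We have determined, in the worst case and up to constants, the longest time step and the smallest density of cells of well posed abstractions with memory. Hops and stored configurations enter through their product, until the smoothness of the couplings limits the gain. For analytic couplings, long memory of the immediate neighbors leaves only a polylogarithmic restriction on the time step, which cannot be removed in general.

The results concern cells, time steps and, for fixed $K$, the states of the product system. Memory enlarges the action sets of the individual models. The reference trajectories are selected offline from the network model, and we have not estimated the cost of computing them. Two questions remain open. The first is whether an agent's own past can reduce the number of cells when these are not shape-regular. The second is how much can be gained by requiring transitions only from the records that occur under a fixed cooperative protocol.

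## 9. Appendix

*Proof of Lemma 7.1.* The space $C(\mathbb R)$ with locally uniform convergence is separable and metrizable. Hence the unit ball of $X$ contains a sequence $\gamma_1,\gamma_2,\dots$, every tail of which is dense in that ball for this topology. Define

$$g(y):=\sum_{\nu\ge1}\gamma_\nu(y-\nu^3)\,e^{-(y-\nu^3)^2/\nu^2}.$$

The $\nu$-th term is bounded by $Ce^{-(\operatorname{Re}y-\nu^3)^2/(2\nu^2)}$. This holds on the strip if $X=X_{\rm an}$. If $X=X_s$, it holds on $\mathbb R$, also for the derivatives up to order $s$.

For $\nu\ne q$ we have $|\nu^3-q^3|\ge\nu^2+\nu q+q^2$. Thus at most one index satisfies $|\operatorname{Re}y-\nu^3|<\nu^2/2$, and the sum of the bounds is at most $C(1+\sum_\nu e^{-\nu^2/8})$. The convergence is locally uniform, so $g\in X$.

Now let $y=q^3+t$ with $t\in I\subset[-q^2,q^2]$. For $\nu\ne q$ we have $|y-\nu^3|\ge\nu(\nu+q)$. Therefore

$$|g(q^3+t)-\gamma_q(t)|\le\big(1-e^{-t^2/q^2}\big)+\sum_{\nu\ge1}e^{-(\nu+q)^2},$$

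which tends to zero uniformly on $I$ as $q\to\infty$. It remains to choose a large $q$ with $|\gamma_q-\gamma|\le\eta/2$ on $I$, and to set $y_0=q^3$. ∎

*Proof of Lemma 7.5.* Take $h_0<1$ so small that $\ell h\le1$. Put $\beta:=4e^7$ and $\alpha:=\beta/(\ell h)$, so that $1\le\alpha\le\beta e^\ell$. Consider the entire function

$$G(\zeta):=\Big(\frac{\sinh\sqrt\zeta}{\sqrt\zeta}\Big)^2.$$

It satisfies $G\ge1$ on $[0,\infty)$ and $0\le G\le1$ on $(-\infty,0]$. Both $\sinh w$ and $\sinh w/w=\int_0^1\cosh(\theta w)\,d\theta$ have modulus at most $e^{|\operatorname{Re}w|}$, so

$$\max\{1,|\zeta|\}\,|G(\zeta)|\le e^{2|\operatorname{Re}\sqrt\zeta|}.\tag{9.1}$$

Define

$$\psi(t):=\alpha^\ell\,\Pi_\ell(t)\,G(\alpha\tanh t)^\ell,\qquad\phi:=4\varepsilon e^{-6\ell m}\psi^m.$$

**Proof of (i).** On $\Sigma$, (9.1) gives $|\psi|\le(\alpha e^{2\sqrt\alpha})^\ell\le e^{3\ell\sqrt\alpha}$, and $\ell\sqrt\alpha=\sqrt{\beta\ell/h}$.

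**Proof of (ii).** The zeros come from the factor $\Pi_\ell^m$. Let $t\le t_{\ell-1}$ be real, and let $\tau\in\mathbb C$ satisfy $|\tau-t|\le1/(2\alpha)$, so that $\tau\in\Sigma$. Put $\zeta_0:=\alpha\tanh t\le0$ and $\zeta:=\alpha\tanh\tau$. Then $|\zeta-\zeta_0|\le1$, and hence

$$|\operatorname{Re}\sqrt\zeta|^2=\tfrac12(|\zeta|+\operatorname{Re}\zeta)\le1.$$

For $0\le\nu<\ell$ we have $t\le t+\nu h\le0$. Therefore

$$\alpha|\tanh(\tau+\nu h)|\le\alpha|\tanh(t+\nu h)|+1\le|\zeta_0|+1\le|\zeta|+2.$$

By (9.1), $|\psi(\tau)|\le(3e^2)^\ell\le e^{4\ell}$. Cauchy's estimates now give, for $0\le\nu\le m$,

$$|\phi^{(\nu)}(t)|\le4\varepsilon\,m!\,(2\alpha)^me^{-2\ell m}\le4\varepsilon\,m!\,(2\beta)^me^{-\ell m}\le4\,m!\,(2\beta)^mh\,\varepsilon.$$

This is at most $c_0\varepsilon$ if $h_0$ is small.

**Proof of (iii).** On $[0,h]$ we have $\psi\ge0$. For $t\in[h/2,h]$ and $0\le\nu<\ell$ we have $(\nu+1)h/2\le t+\nu h\le1$. Since $\tanh u\ge u/2$ on $[0,1]$,

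$$\psi(t)\ge\prod_{\nu=0}^{\ell-1}\frac{\beta(\nu+1)}{4\ell}=e^{7\ell}\,\frac{\ell!}{\ell^\ell}\ge e^{6\ell}.$$

Thus $I_0\ge2\varepsilon h$. Finally, (7.4) and the bounds for $G$ on the two half-axes give $|\psi(t-ah)|<\psi(t)$ for $0<t<h$ and $1\le a<\ell$. Hence $|I_a|<I_0$. ∎
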